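# The Query Complexity of Undersmoothing Black-Box Models for Functional Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often a black-box regression learner must be refitted to obtain one function estimate that can be plugged into smooth functionals not specified in advance. Responses are bounded, and the functionals have a quadratic remainder in $L^2$. The only assumption on the learner is that it can learn both the regression function and the Riesz representer at the $L^2$ rate $n^{-\gamma}$, where $1/4<\gamma<1/2$. With $Q$ adaptive calls on arbitrary datasets, the best worst-case plug-in error has order

$$n^{-1/2}+n^{-\gamma}(\log 2Q)^{-\gamma/(1-2\gamma)}.$$

Every such learner, linear or not, can be converted into an efficient plug-in estimator without an influence function. However, root-$n$ consistency for all such learners takes $\exp\{\Theta(n^{(1-2\gamma)^2/(2\gamma)})\}$ calls. The optimal procedure trains the learner on labels drawn from its own earlier fits. The lower bound persists for learners with a distribution-free excess-risk guarantee. If such a learner is also proper over a convex class, and the regression function is interior in the direction of the representer, one call on replicated data suffices.

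## 1 INTRODUCTION

We consider estimation of a functional $\tau(f^\star)$ of a regression function from a sample $\mathcal D_{\mathsf{train}}=\{(X_i,Y_i)\}_{i\le n}$, when a learner `Alg` is available only through its inputs and outputs. A learner tuned for prediction is usually too biased for $\tau(\mathtt{Alg}(\mathcal D_{\mathsf{train}}))$ to be root-$n$ consistent. Influence-function corrections remove this bias, but each target needs its own correction (Chernozhukov et al., 2018).

Undersmoothing aims instead at one estimate that serves many targets (Goldstein and Messer, 1992; Bickel and Ritov, 2003). Yu et al. (2026) propose to achieve it from outside the learner. Their procedure `Rep` replicates observations, calls `Alg`, and plugs in the result. They analyze two linear smoothers and leave open a theory for general, nonlinear learners.

Existing guarantees for plug-in efficiency use a specific estimator, or a known function class for the representers. Existing structure-agnostic lower bounds concern a fixed pilot estimate, or a hypothesis class given explicitly to the statistician. Neither line of work, reviewed in Appendix A, determines what can be gained by rerunning a learner on modified data.

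We answer this question for procedures that may replicate, resample, relabel or fabricate data, and may combine the resulting fits in any way.

**Main contributions:** Throughout, responses are bounded and $\tau$ has a quadratic remainder in $L^2$. Both $f^\star$ and the Riesz representer of $\tau$ are learnable by `Alg` at rate $n^{-\gamma}$, with $1/4<\gamma<1/2$.

**(1)** We find the minimax plug-in error for every budget of calls, up to constants (Theorem 1). In the worst case, polynomially many calls improve the rate $n^{-\gamma}$ by only a power of $\log n$.

**(2)** We give a procedure that attains this error for every such learner, and is efficient once the budget is large enough (Theorem 3). It does not use $\gamma$, the design distribution, a function class, or $\tau$.

**(3)** We prove the lower bound under each of two stronger guarantees on the learner (Theorem 4). Below the critical budget, root-$n$ consistency fails even on one fixed instance (Corollary 2).

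**(4)** We identify a condition under which replication works for nonlinear learners. One call suffices for a proper agnostic learner over a convex class, under an interiority condition (Theorem 5). Removing properness alone restores the exponential lower bound.

**Organization** Section 2 defines the model and the procedure. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplement.

## 2 UNDERSMOOTHING VIA SELF-TRAINING PROCEDURE

### 2.1 Black-Box Learners and Plug-in Estimators

The observations are i.i.d. from a law $P$ on $\Omega\times[-1,1]$, where $\Omega=[0,1]^d$. Write $f^\star(X)=\mathbb E[Y\mid X]$ and $\varepsilon=Y-f^\star(X)$. The design $P_X$ is arbitrary, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_X)$. Fix $\gamma\in(1/4,1/2)$ and $L\ge1$, and put

$$\alpha=\frac{\gamma}{1-2\gamma}>\frac12,\qquad \kappa=\frac{(1-2\gamma)^2}{2\gamma}<1-2\gamma .$$

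A *learner* maps each nonempty finite sequence in $\Omega\times\mathbb R$ to a function $\Omega\to[-\frac12,\frac12]$. It may be randomized, independently across calls. All maps are assumed measurable.

For $h:\Omega\to[-\frac12,\frac12]$, let $P_h$ be the law under which $X\sim P_X$ and $Y\in\{-1,1\}$ has conditional mean $h(X)$. We call $h$ *learnable* if

$$\mathbb E_{\mathcal D\sim P_h^N}\|\mathtt{Alg}(\mathcal D)-h\|^2\le LN^{-2\gamma}\quad\text{for all }N\ge1. \tag{2.1}$$

Clipping a fit to $[-\frac12,\frac12]$ can only reduce this risk.

**Assumption 2.1 (SF).** The functional $\tau$ is defined on bounded functions, and there is a representer $t$ such that

$$|\tau(f)-\tau(f^\star)-\langle t,f-f^\star\rangle|\le L\|f-f^\star\|^2\quad\text{whenever }\|f\|_\infty\le1.$$

**Assumption 2.2 (rate).** Both $f^\star$ and $t$ are learnable.

An *instance* is a triple $(\mathtt{Alg},P,\tau)$ satisfying these assumptions. Assumption (SF) corresponds to the case $\zeta=0$ of Yu et al. (2026). Assumption (rate) says nothing about why the learner succeeds. An estimator is *efficient* if its error equals $n^{-1}\sum_i t(X_i)\varepsilon_i+o_P(n^{-1/2})$, since $t(X)\varepsilon$ is the efficient influence function in the nonparametric model.

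A *wrapper with $Q$ calls* is a possibly randomized procedure that receives $\mathcal D_{\mathsf{train}}$ and returns a bounded function $\widehat f$. It may call the learner at most $Q$ times, on adaptively chosen datasets of any size. It sees each fitted function in full, and its own computation is unrestricted. It does not see $\tau$. The minimax plug-in error is

$$\mathfrak R_n(Q)=\inf\Big\{r:\ \text{some wrapper with $Q$ calls has }\mathbb P\big(|\tau(\widehat f)-\tau(f^\star)|>r\big)\le\tfrac14\text{ on every instance}\Big\}.$$

### 2.2 An Overview of the Self-Training Procedure

The plug-in is efficient if $\widehat f$ is accurate and its residuals are nearly orthogonal to $t$. The wrapper does not know $t$, so it must make the learner reveal which functions it can learn.

To do so, we repeatedly train the learner on labels drawn from its previous fit, doubling the sample size each time. Suppose the current fit is within about $N^{-\gamma}$ of $t$. The next $N$ labels are then at Kullback–Leibler divergence $\mathcal O(N^{1-2\gamma})$ from labels drawn from $t$ itself. So one of $q$ independent chains follows $t$ until $N^{1-2\gamma}\asymp\log q$, which gives accuracy $(\log q)^{-\alpha}$. A weighted Lasso then controls the residuals along all chains at once.

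We take $n=2m\ge32$, discarding one observation if necessary. Write $P_m$ and $\|\cdot\|_m$ for the empirical measure and norm on the second half of the sample.

**Algorithm 1: Self-training procedure `Self` (with a black-box model)**

**Input:** $\mathcal D_{\mathsf{train}}$ and a number of chains $q\ge1$.

1. Split the sample into halves $\mathcal D_1,\mathcal D_2$. Set
$$\ell=\log m,\quad K=e^{\ell/\log \ell},\quad J=\min\{q,\lfloor\log_2m\rfloor-1\},\quad \lambda_0=m^{-1/2}\ell^{-2}.$$
2. *Pilot.* Replace each response $Y_i$ in $\mathcal D_1$ by a random sign with mean $Y_i$. Call `Alg` on the result to obtain $f_0$.
3. *Chains.* Take disjoint blocks $\mathcal X_1,\dots,\mathcal X_J$ of covariates from $\mathcal D_1$, with $|\mathcal X_j|=2^j$. Independently for each $a\le q$, start from $h_{a,0}=0$. For $j=1,\dots,J$, label each $x\in\mathcal X_j$ by an independent sign with mean $h_{a,j-1}(x)$, and call `Alg` to obtain $h_{a,j}$.
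4. *Atoms.* For $1\le j\le J$, form
   - coarse atoms $g=h_{a,j}$ for $a\le q\wedge K$, with $k_g=2\log(ma)$;
   - fine atoms $g=h_{a,j}-h_{b,j-1}$ for $a,b\le q$, with $k_g=2\log(mab)$.

   Put $\mu_g=\|g\|_m\sqrt{k_g/m}+k_g/m$. Set $\lambda_g=\lambda_0$ for coarse atoms and $\lambda_g=\lambda_0+3\mu_g$ for fine atoms.
5. *Correction.* Let $\widetilde f=f_0+\sum_g\widehat\theta_g g$, where
$$\widehat\theta\in\arg\min_\theta\ \tfrac12P_m\Big(Y-f_0-\sum_g\theta_gg\Big)^2+\sum_g\lambda_g|\theta_g|.$$
6. Repeat Steps 2–5 with the halves exchanged.

**Output:** the average $\widehat f$ of the two corrected fits.

The procedure makes at most $2+2q^2$ calls. Only the two pilot calls use the observed responses.

## 3 MAIN RESULTS

### 3.1 The Optimal Error for a Budget of Calls

**Theorem 1.** *There are positive $c,C,n_0$, depending only on $(\gamma,L)$, such that for all $n\ge n_0$ and $Q\ge1$,*

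$$c\le\frac{\mathfrak R_n(Q)}{n^{-1/2}+n^{-\gamma}(\log2Q)^{-\alpha}}\le C .$$

The resulting threshold also governs asymptotics in which the learner, the distribution and the functional stay fixed.

**Corollary 2.** *Let $(Q_n)$ be a sequence of budgets.*

*(i) Some sequence of wrappers with these budgets satisfies $\tau(\widehat f)-\tau(f^\star)=\mathcal O_P(n^{-1/2})$ on every fixed instance if and only if $\liminf_n n^{-\kappa}\log 2Q_n>0$.*

*(ii) If $n^{-\kappa}\log 2Q_n\to\infty$, then `Self`, run with the largest $q$ such that $2+2q^2\le Q_n$, is efficient on every instance. In particular,*
$$\sqrt n\big(\tau(\widehat f)-\tau(f^\star)\big)\xrightarrow{d}\mathcal N\big(0,\mathbb E[t(X)^2\varepsilon^2]\big).$$

For example, at $\gamma=1/3$ the optimal error is $n^{-1/2}+n^{-1/3}/\log 2Q$, and the critical budget is $\exp\{\Theta(n^{1/6})\}$. When $\gamma<1/4$ and $L$ is large enough, no budget gives a uniform root-$n$ rate (Remark 9).

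### 3.2 Arbitrary Learners

**Theorem 3.** *For every $\eta\in(0,1)$ there are $C_\eta,n_\eta$, depending only on $(\eta,\gamma,L)$, with the following property. For every instance, $q\ge1$ and $n\ge n_\eta$, with probability at least $1-\eta$ the output of `Self` satisfies $\|\widehat f-f^\star\|\le C_\eta n^{-\gamma}$ and*

$$\Big|\tau(\widehat f)-\tau(f^\star)-\frac1n\sum_{i=1}^nt(X_i)\varepsilon_i\Big|\le C_\eta n^{-\gamma}(\log2q)^{-\alpha}+\eta n^{-1/2}.$$

The same $\widehat f$ serves every admissible functional, and it keeps the prediction rate $n^{-\gamma}$. By linearity, the proof also covers representers that are fixed finite linear combinations of learnable functions.

### 3.3 Lower Bounds under Stronger Guarantees

One might hope for fewer calls if the learner remains valid on replicated or misspecified data, or on rescaled responses. Neither property is enough.

Let $\mathcal F$ be a class of functions with values in $[-\frac12,\frac12]$. We call `Alg` *agnostic for $\mathcal F$* if, for every law $P'$ on $\Omega\times[-1,1]$ and every $N$,

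$$\mathbb E_{\mathcal D\sim (P')^N}\,P'\big(Y-\mathtt{Alg}(\mathcal D)(X)\big)^2-\inf_{h\in\mathcal F}P'\big(Y-h(X)\big)^2\le LN^{-2\gamma}. \tag{3.1}$$

Every member of $\mathcal F$ is then learnable under every design. We call `Alg` *proper* if its outputs lie in $\mathcal F$.

**Theorem 4.** *There is $c=c(\gamma)>0$ such that, if $\log2Q\le cn^{1-2\gamma}$, then for every wrapper with $Q$ calls there is an instance on which*

$$\mathbb P\Big(|\tau(\widehat f)-\tau(f^\star)|\ge cn^{-\gamma}(\log2Q)^{-\alpha}\Big)\ge\tfrac25 .$$

*The design is uniform, and $\tau$ is either linear or $\frac12\int f^2$. The learner can be chosen to have either one of the following properties.*

*(a) It is agnostic for a line segment $\mathcal F$ that contains $f^\star$, $t$ and $f^\star\pm t/2$.*

*(b) Provided $L\ge90$, it is proper for a three-element class $\mathcal F$ containing $f^\star$ and $t$. Under the uniform design its squared $L^2$ risk is at most $90(\sigma^2/N)^{2\gamma}$, for every regression function in $\mathcal F$, every $\sigma\ge1$, and all responses with $\mathbb E[Y^2\mid X]\le\sigma^2$.*

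On these instances, the cross-fitted one-step estimator for a known $\tau$ has error $\mathcal O_P(n^{-1/2})$ after two calls. Knowing the influence function is therefore worth exponentially many refits.

The bound applies to `Rep`, to its Lepski-type variant, and to jackknife or bootstrap combinations of plug-ins (Remark 8). It shows that results for particular smoothers cannot be extended to all learners on the strength of these risk guarantees.

### 3.4 Replication for Proper Learners

Let $\mathcal D_{\mathsf{aug}}$ consist of $n^2$ draws with replacement from $\mathcal D_{\mathsf{train}}$. This is a randomized form of `Rep` in which each observation has $n$ copies on average.

**Theorem 5.** *Let $\mathcal F$ be convex and pointwise measurable, and let `Alg` be proper and agnostic for $\mathcal F$. Suppose that (SF) holds and that $f^\star\pm c_0t\in\mathcal F$ for some $c_0>0$. Then $\widehat f=\mathtt{Alg}(\mathcal D_{\mathsf{aug}})$ satisfies*

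$$\tau(\widehat f)-\tau(f^\star)=\frac1n\sum_{i=1}^nt(X_i)\varepsilon_i+o_P(n^{-1/2}),$$

*uniformly over all such problems with given $(\gamma,L,c_0)$.*

The instances in Theorem 4(a) satisfy every hypothesis here except properness. Replication forces an agnostic learner to fit the sample nearly as well as the best member of $\mathcal F$. A proper learner must then nearly solve the score equations. An improper learner can memorize the repeated observations instead.

## 4 CONCLUDING DISCUSSION

**Particular learners:** The learners in Theorem 4 are constructed adversarially. A given network or forest may need far fewer calls. A proof of this must use more than (2.1), and Theorem 5 gives one sufficient set of conditions.

**Stronger oracle inequalities:** Theorem 4 treats misspecification and rescaling separately. We have not determined the number of calls needed when an improper learner satisfies a sharp oracle inequality at every response scale.

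**Other functionals:** Our results do not cover remainders involving derivatives of $\widehat f-f^\star$, or representers outside the span of the learnable functions.

---

# Supplementary Materials

Section A reviews related work, and Section B collects auxiliary results. Sections C and D prove Theorems 3 and 4. Section E deduces Theorem 1 and Corollary 2, and Section F proves Theorem 5. Unless stated otherwise, constants depend only on $(\gamma,L)$.

## A Related work

**Plug-in efficiency.** Bickel and Ritov (2003) formulate the plug-in property. It has been established for particular estimators by Nickl (2007), van der Laan et al. (2021) and García Meixide et al. (2026), among others. Qiu et al. (2021) fit a series on top of an initial machine-learning estimate. Cho et al. (2024) and Bruns-Smith et al. (2025) correct an initial fit within a chosen reproducing kernel Hilbert space. The latter result is the closest to Theorem 3. It gives simultaneous efficiency for representers in that space, building on multiaccuracy (Kim et al., 2022). Theorem 3 replaces the chosen space by the unknown set of functions that the learner can learn. The interior-point argument in Theorem 5 follows Nickl (2007).

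**Inference for black-box models.** Balakrishnan et al. (2023) prove lower bounds given a pilot estimate. Gu et al. (2026) and Gu (2026) obtain sharp rates for a specified target, using a hypothesis class over which adversarial moment conditions can be optimized. In our model the target is unspecified and the class is accessible only through fits. To our knowledge, the number of fits needed in this model has not been determined before.

**Learning reductions.** Hopkins et al. (2024) obtain random covers by running a learner on all labelings of a sample that are consistent with a class. Lemma 6 is a sequential version of that idea, which needs no class and gives the exponent $N^{1-2\gamma}$. Its use of the chain rule for relative entropy is classical (Yang and Barron, 1999), and its sampling scheme resembles predictive resampling (Fong et al., 2023). Section C uses Dudley's chaining argument. Learners that withhold a hidden function appear in lower bounds for parallel boosting (Karbasi and Larsen, 2024). Our construction in Theorem 4(a) uses the fact that exponential weights competes with all but a small fraction of its experts (Chaudhuri et al., 2009).

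## B Auxiliary Results

We use three standard inequalities.

**Empirical Bernstein** (Audibert et al., 2009, Theorem 1). For a fixed $\psi$ with $|\psi|\le1$, with probability at least $1-3e^{-x}$,

$$|(P_m-P)\psi|\le\|\psi\|_m\sqrt{2x/m}+6x/m. \tag{B.1}$$

**Local maximal inequality** (van der Vaart and Wellner, 2011, Theorem 2.1). Let $\mathcal G$ be pointwise measurable and bounded by $1$, with $Pg^2\le r^2\le 1$ on $\mathcal G$. Suppose its $L^2(\mu)$ entropy at radius $\epsilon$ is at most $A\epsilon^{-p}$ for every probability measure $\mu$, where $0<p<2$. Then

$$\mathbb E\sup_{g\in\mathcal G}\sqrt n\,|(P_n-P)g|\le C_{A,p}\big(r^{1-p/2}+n^{-1/2}r^{-p}\big). \tag{B.2}$$

**Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Chapters 2–3). Let $\mathcal E$ be a finite family of functions bounded by $\delta\le\frac12$, and let $(x_i,y_i)$ be any sequence with $|y_i|\le1$. Put $S_s(h)=\sum_{i\le s}(h(x_i)-y_i)^2$. Let $p_s$ be the average of the $h\in\mathcal E$ with weights proportional to $e^{-\nu S_{s-1}(h)}$, and put $\widehat S_s=\sum_{i\le s}(p_i(x_i)-y_i)^2$. Then

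$$\frac1{|\mathcal E|}\sum_{h\in\mathcal E}e^{\nu(\widehat S_s-S_s(h))}\le
\begin{cases}1,&0<\nu\le1/8,\\ e^{2\nu^2\delta^2s},&\text{any }\nu>0.\end{cases} \tag{B.3}$$

The first case follows from concavity of $p\mapsto e^{-\nu(p-y)^2}$. The second follows from convexity of the loss and Hoeffding's lemma, since the losses in one round lie in an interval of length $4\delta$.

Now consider infinitely many chains as in Step 3 of Algorithm 1. They share independent covariate blocks $\mathcal X_1,\mathcal X_2,\dots$ of sizes $2^j$. Put $w_j=2^{(1-2\gamma)j}$, so that $2^{-\gamma j}=w_j^{-\alpha}$.

**Lemma 6.** *There is $C_1$ such that the following hold for every learnable $t$ and every $j\ge1$.*

*(i) There is a random index $a_j$, determined by the blocks and chains up to level $j$, such that*
$$\mathbb E\|h_{a_j,j}-t\|^2\le2Lw_j^{-2\alpha},\qquad \mathbb E\log a_j\le C_1w_j .$$

*(ii) $\mathbb P\big(\|h_{1,j}-t\|^2\le2Lw_j^{-2\alpha}\big)\ge e^{-C_1w_j}$.*

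*Proof.* Condition on $\mathbf X=(\mathcal X_1,\dots,\mathcal X_j)$. Let $\mathbb S$ be the law of the labels and fits $h_1,\dots,h_j$ of one chain. Let $\mathbb T$ be their law when every label at $x$ is instead drawn with mean $t(x)$. Given the labels, the fits have the same law under both.

For random signs with means $u,v\in[-\frac12,\frac12]$, the relative entropy is at most $(u-v)^2/(1-v^2)\le\frac43(u-v)^2$. The chain rule therefore gives

$$H(\mathbf X):=\mathrm{KL}(\mathbb T\,\|\,\mathbb S)\le\frac43\sum_{i\le j}\mathbb E_{\mathbb T}\sum_{x\in\mathcal X_i}\big(t(x)-h_{i-1}(x)\big)^2 .$$

Now integrate over $\mathbf X$. Under $\mathbb T$, for $i\ge2$ the fit $h_{i-1}$ is trained on $2^{i-1}$ observations from $P_t$ and is independent of $\mathcal X_i$. By (2.1), and by $\|t\|^2\le L$ for $i=1$,

$$\mathbb EH(\mathbf X)\le\frac43\sum_{i\le j}2^iL2^{-2\gamma(i-1)}\le Cw_j .$$

For any event $E$, data processing gives $\mathrm{KL}(\mathbb T\|\mathbb S)\ge\mathbb T(E)\log(1/\mathbb S(E))-\log2$. Hence

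$$\mathbb T(E)\ge\tfrac12\quad\Longrightarrow\quad\log\frac1{\mathbb S(E)}\le2\,\mathrm{KL}(\mathbb T\|\mathbb S)+\log4. \tag{B.4}$$

Let $R(\mathbf X)=\mathbb E_{\mathbb T}\|h_j-t\|^2$, so that $\mathbb ER(\mathbf X)\le Lw_j^{-2\alpha}$. By Markov's inequality, (B.4) applies to $E=\{\|h_j-t\|^2\le2R(\mathbf X)\}$. Let $a_j$ be the first chain in which $E$ occurs. Given $\mathbf X$, it is geometric with mean $1/\mathbb S(E)$. Jensen's inequality gives $\mathbb E\log a_j\le2\mathbb EH(\mathbf X)+\log4$, which proves (i).

For (ii), apply (B.4) to the joint laws that include $\mathbf X$. Their relative entropy is $\mathbb EH(\mathbf X)$, and the event in (ii) has probability at least $\frac12$ when the labels are drawn from $t$. □

## C Proof of Theorem 3

We first study the fit $\widetilde f=f_0+u$ of Step 5, where $u=\sum_g\widehat\theta_gg$. All $\mathcal O_P$ and $o_P$ terms are uniform over instances and over $q$. The pilot and the atoms are independent of $\mathcal D_2$. Every atom is bounded by $1$, and

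$$\sum_ge^{-k_g}\le 5J/m^2\le5/m .$$

**Step 1: size of the correction.** Let $\Pi$ be the empirical orthogonal projection onto the span of the coarse atoms, whose dimension is at most $KJ$. Given the covariates, the errors in $\mathcal D_2$ are independent and centered, and each lies in an interval of length $2$. By Hoeffding's inequality and a union bound, with probability $1-\mathcal O(1/m)$,

$$|P_m[\varepsilon\,(I-\Pi)g]|\le\lambda_g/2\quad\text{for all atoms }g. \tag{C.1}$$

Indeed, the left side vanishes for coarse atoms. For fine atoms we use the threshold $\|g\|_m\sqrt{2k_g/m}\le\lambda_g/2$.

Put $\Lambda=\sum_g\lambda_g|\widehat\theta_g|$ and $\mathsf e=\|f^\star-f_0\|_m+\|\Pi\varepsilon\|_m$. Comparing the Lasso objective with its value at $\theta=0$ and using (C.1),

$$\tfrac12\|u\|_m^2+\Lambda\le P_m[(Y-f_0)u]\le\mathsf e\|u\|_m+\Lambda/2 .$$

Thus $\|u\|_m\le2\mathsf e$ and $\Lambda\le\mathsf e^2$. The pilot sample has law $P_{f^\star}^m$, and $KJ=m^{o(1)}$. So

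$$\mathbb E\,\mathsf e^2\le2Lm^{-2\gamma}+2KJ/m\le Cm^{-2\gamma}.$$

It follows that

$$\|\widetilde f-f^\star\|_m=\mathcal O_P(m^{-\gamma}),\quad\Lambda=\mathcal O_P(m^{-2\gamma}),\quad\|u\|_\infty\le\|\widehat\theta\|_1\le\frac{\Lambda}{\lambda_0}=\mathcal O_P(\ell^2m^{1/2-2\gamma}). \tag{C.2}$$

The last bound decays polynomially because $\gamma>1/4$.

**Step 2: from sample to population.** Apply (B.1) to each product $gg'$ with $x=k_g+k_{g'}$, and to each product $tg$ with $x=k_g$. Note that $\|gg'\|_m\le\|g\|_m\wedge\|g'\|_m$. With probability $1-\mathcal O(1/m)$, for all atoms,

$$|(P_m-P)[gg']|\le6(\mu_g+\mu_{g'}),\qquad|(P_m-P)[tg]|\le6\mu_g .$$

For coarse atoms $k_g\le4\ell$, so $\mu_g\le C\ell^3\lambda_g$ for every atom. By (C.2),

$$|(P_m-P)u^2|\le C\ell^3\|\widehat\theta\|_1\Lambda=o_P(m^{-2\gamma}),\qquad|(P_m-P)[tu]|\le C\ell^3\Lambda=o_P(m^{-1/2}).$$

The first bound gives $\|\widetilde f-f^\star\|=\mathcal O_P(m^{-\gamma})$. Chebyshev's inequality gives $(P_m-P)[t(f_0-f^\star)]=\mathcal O_P(m^{-1/2-\gamma})$. Therefore the last term in the identity

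$$\langle t,\widetilde f-f^\star\rangle=P_m[t\varepsilon]-P_m[t(Y-\widetilde f)]-(P_m-P)[t(\widetilde f-f^\star)] \tag{C.3}$$

is $o_P(m^{-1/2})$.

**Step 3: the unknown score.** The optimality conditions of the Lasso give

$$|P_m[g(Y-\widetilde f)]|\le\lambda_g\quad\text{for all atoms }g. \tag{C.4}$$

For the analysis, extend the $q$ chains to an infinite sequence. Take $a_j$ from Lemma 6, and put $t_j=h_{a_j,j}$, with $a_0=1$ and $t_0=0$.

Fix $\eta'\in(0,1)$. Let $j_1$ be the largest $j\in\{1,\dots,J\}$ with $w_j\le\eta'\log q$, or $0$ if there is none. Define $j_0\le j_1$ in the same way, with $q\wedge K$ in place of $q$. By Markov's inequality and a geometric sum, the event

$$\mathcal A=\{a_{j_0}\le q\wedge K\}\cap\{a_j\le q\text{ for all }j\le j_1\}$$

has probability at least $1-C\eta'$.

On $\mathcal A$, the function $t_{j_0}$ is zero or a coarse atom, and $g_j=t_j-t_{j-1}$ is a fine atom for $j_0<j\le j_1$. Summing (C.4) gives

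$$|P_m[t_{j_1}(Y-\widetilde f)]|\le(J+1)\lambda_0+3U,\qquad U=\sum_{j_0<j\le j_1}\mu_{g_j}. \tag{C.5}$$

Here $\mu_{g_j}$ is defined with $k_{g_j}=2\log(ma_ja_{j-1})$, also outside $\mathcal A$. The term $(J+1)\lambda_0$ is $o(m^{-1/2})$. By Lemma 6, independence from $\mathcal D_2$ and the Cauchy–Schwarz inequality,

$$\mathbb EU\le C\sum_{j_0<j\le j_1}\Big(w_j^{-\alpha}\sqrt{\frac{\ell+w_j}{m}}+\frac{\ell+w_j}m\Big).$$

If this sum is nonempty, then $q>K$ and $w_{j_0+1}>\omega:=\eta'\ell/\log\ell$. Since $\alpha>1/2$ and $w_J\le m^{1-2\gamma}$, summing the geometric series gives

$$\sqrt m\,\mathbb EU\le C\Big(\omega^{-\alpha}\sqrt\ell+\omega^{1/2-\alpha}+\frac{\ell^2+m^{1-2\gamma}}{\sqrt m}\Big)\longrightarrow0 .$$

So the right side of (C.5) is $o_P(m^{-1/2})$.

It remains to replace $t_{j_1}$ by $t$. The difference $t-t_{j_1}$ is independent of $\mathcal D_2$, and its mean squared norm is at most $2Lw_{j_1}^{-2\alpha}$. By (C.2),

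$$|P_m[(t-t_{j_1})(Y-\widetilde f)]|\le|P_m[(t-t_{j_1})\varepsilon]|+\|t-t_{j_1}\|_m\|\widetilde f-f^\star\|_m=\mathcal O_P(m^{-\gamma}w_{j_1}^{-\alpha}).$$

If $j_1<J$, then $w_{j_1}\ge\max\{1,\frac12\eta'\log q\}$. If $j_1=J$, then either $J=q$ or $2^J\ge m/4$. In every case,

$$w_{j_1}^{-\alpha}\le C_{\eta'}\big((\log2q)^{-\alpha}+m^{-\gamma}\big).$$

Since $m^{-2\gamma}=o(m^{-1/2})$, identity (C.3) shows that on $\mathcal A$,

$$\langle t,\widetilde f-f^\star\rangle=P_m[t\varepsilon]+\mathcal O_P\big(m^{-\gamma}(\log2q)^{-\alpha}\big)+o_P(m^{-1/2}),$$

with constants depending on $\eta'$.

**Step 4: conclusion.** Average this expansion over the two halves. We have $\|\widehat f-f^\star\|=\mathcal O_P(n^{-\gamma})$ by Step 2, and $\|\widehat f\|_\infty\le\frac12+o_P(1)$ by (C.2). Hence (SF) applies, with remainder $\mathcal O_P(n^{-2\gamma})=o_P(n^{-1/2})$. Taking $\eta'$ to be a small multiple of $\eta$ finishes the proof. □

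## D Proof of Theorem 4

Let $k_0=k_0(\gamma)$ be a large constant, and set

$$k=k_0+256\log(100Q),\qquad\delta=k^{-\alpha},\qquad\rho=n^{-\gamma}/12,\qquad M=10^6n^2 .$$

For small enough $c$, the hypothesis on $Q$ gives $k\le n^{1-2\gamma}$. Thus $12\rho\le\delta\le\frac12$.

Divide $\Omega$ into $M$ cells of equal volume, and identify $\phi\in\{-1,1\}^M$ with a function that is constant on cells. Write $\phi=\chi+\xi$, where $\chi$ is supported on the first $M/2$ cells and $\xi$ on the others. The data have uniform design and law $P_{f^\star}$, with $f^\star=\rho\phi$ in case (a) and $f^\star=\rho\chi$ in case (b).

### D.1 Reduction to a Single Call

Call a law of $\phi$ *nearly uniform* if:

- its signs are independent, with means at most $\rho$ in absolute value;
- at most $n$ of the means are nonzero, and these belong to cells in the support of $f^\star$.

If an event $E$ depends on at most $N$ signs, the Cauchy–Schwarz inequality bounds its probability under such a law by

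$$(1+\rho^2)^{(N\wedge n)/2}\,\mathbb P_{\mathrm{unif}}(E)^{1/2}. \tag{D.1}$$

**Lemma 7.** *Let $\mathtt{Alg}_\phi$ and $\mathtt{Alg}_0$ be deterministic learners, the second not depending on $\phi$. Suppose that, for every fixed dataset $\mathcal D$ and every nearly uniform law,*

$$\mathbb P_\phi\big(\mathtt{Alg}_\phi(\mathcal D)\ne\mathtt{Alg}_0(\mathcal D)\big)\le e^{-k/256}. \tag{D.2}$$

*Draw $\phi$ uniformly, and run any wrapper with $Q$ calls to $\mathtt{Alg}_\phi$. With probability at least $0.97$,*

$$\|\widehat f\|>1\quad\text{or}\quad|\langle\delta\phi,\widehat f-f^\star\rangle|\ge\rho\delta/4 .$$

*Proof.* With probability at least $0.99$, the $n$ covariates lie in distinct cells. Condition on such data and on the wrapper's randomness. The posterior of $\phi$ is nearly uniform. Indeed, the signs remain independent, a cell in the support of $f^\star$ containing $X_i$ has mean $\rho Y_i$, and all other cells have mean zero.

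Run the wrapper with $\mathtt{Alg}_0$, and call its output $\widehat f_0$. Under the conditioning, its queries and its output are fixed. By (D.2), the two learners agree on all these queries with probability at least $1-Qe^{-k/256}\ge0.99$. On that event the two runs coincide, so $\widehat f=\widehat f_0$.

Let $\bar f_z$ be the mean of $\widehat f_0$ on cell $z$. Then $\langle\phi,\widehat f_0\rangle=M^{-1}\sum_z\phi_z\bar f_z$, and $M^{-1}\sum_z\bar f_z^2\le\|\widehat f_0\|^2$. The posterior variance of this inner product is at most $\|\widehat f_0\|^2/M$, and its squared posterior mean is at most $n\rho^2\|\widehat f_0\|^2/M$. If $\|\widehat f_0\|\le1$, it follows that

$$\mathbb P_\phi\big(|\langle\phi,\widehat f_0\rangle|>\rho/4\big)\le\frac{16(\rho^{-2}+n)}M\le0.01 .$$

Since $\langle\phi,f^\star\rangle\ge\rho/2$, the claim follows. □

Consider $\tau_1(f)=\langle\delta\phi,f\rangle$ and $\tau_2(f)=\frac12\|f\|^2$. They satisfy (SF) with representers $\delta\phi$ and $f^\star$. If $\|\widehat f\|>1$, the error for $\tau_2$ exceeds $\frac14$. By Lemma 7 and averaging, there are a fixed $\phi$ and $\tau\in\{\tau_1,\tau_2\}$ for which, with probability at least $0.48$, the error is at least

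$$\rho\delta/4\ge cn^{-\gamma}(\log2Q)^{-\alpha}.$$

It remains to construct learners that satisfy (D.2) and the stated guarantees.

### D.2 The Agnostic Learner

Let $\mathcal F=\{b\phi:|b|\le\delta\}$. It contains $f^\star$, $t$ and $f^\star\pm t/2$ for both functionals.

**Construction.** Given a dataset of size $N$, clip the responses to $[-1,1]$ and put $B=N^{1-2\gamma}$. If $2\delta\le N^{-2\gamma}$, both learners return $0$. The excess risk of $0$ over $\mathcal F$ is at most $2\delta$, so (3.1) holds.

Otherwise $N>(2\delta)^{-1/(2\gamma)}$, which is large when $k_0$ is large. Let $G=\{i\delta/N:i\in\mathbb Z,\ |i|\le N\}$. Run exponential weights with

$$\mathcal E=(b\psi)_{b\in G,\ \psi\in\{-1,1\}^M},\qquad\nu=\tfrac18\max\{1,B/(N\delta^2)\}.$$

This forecaster does not depend on $\phi$. The learner $\mathtt{Alg}_0$ returns the average of its $N$ predicted functions.

An *alarm* occurs at the first $s$ for which

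$$\widehat S_s-\min_{b\in G}S_s(b\phi)>B/2 .$$

The learner $\mathtt{Alg}_\phi$ follows the same forecaster up to and including the alarm round. It then restarts exponential weights with experts $(b\phi)_{b\in G}$ and rate $1/8$. It returns the average of its $N$ predicted functions. Without an alarm, the two learners agree.

**Guarantee.** Against any $b\phi$ with $b\in G$, the regret before the restart is at most $B/2+4\delta$. By (B.3), the regret afterwards is at most $8\log(2N+1)$. Rounding an arbitrary $b\in[-\delta,\delta]$ to $G$ costs at most $3\delta$ in total. On every sequence, the regret against $\mathcal F$ is therefore at most

$$B/2+7\delta+8\log(2N+1)\le B,$$

provided $k_0$ is large. For i.i.d. data, each predicted function is independent of the observation on which it is scored. By convexity, their average has expected excess risk at most $B/N=N^{-2\gamma}$. This is (3.1).

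**Probability of an alarm.** For our choice of $\nu$, the left side of (B.3) is at most $e^{\nu B/4}$ for all $s\le N$. Markov's inequality and a union bound over $b$ and $s$ give, for any fixed dataset,

$$\mathbb P_{\mathrm{unif}}(\text{alarm})\le3N^2e^{-\nu B/4}.$$

If $B\le k$, then $B^2/(N\delta^2)=B^{1-2\alpha}k^{2\alpha}\ge k$, because $\alpha>1/2$. So in all cases $\nu B\ge(B\vee k)/8$. Also $N\le(B\vee k)^{1/(1-2\gamma)}$. For large $k_0$, we conclude that

$$\mathbb P_{\mathrm{unif}}(\text{alarm})\le e^{-(B\vee k)/64}.$$

The alarm depends only on the signs of the at most $N$ cells visited by the dataset. Moreover, $(N\wedge n)\rho^2\le B/144$. By (D.1), its probability under a nearly uniform law is at most

$$\exp\{B/288-(B\vee k)/128\}\le e^{-k/256}.$$

This proves (D.2), and hence case (a).

### D.3 The Proper Learner

**Construction.** Let $\mathcal F=\{0,\rho\chi,\delta\phi\}$ and $k'=n^{1-2\gamma}\ge k$. Given a dataset, let $y_z$ be the sum of the responses in cell $z$, and put

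$$W=\sum_zy_z^2,\qquad Z_\xi=\sum_z\xi_zy_z,\qquad Z_\chi=\sum_z\chi_zy_z .$$

An alarm occurs if $Z_\xi^2>kW$ or $Z_\chi^2>k'W$. In that case $\mathtt{Alg}_\phi$ returns a least-squares fit over $\mathcal F$, with a fixed rule for ties. Otherwise it returns $0$. Let $\mathtt{Alg}_0\equiv0$.

**Probability of an alarm.** Under a nearly uniform law, the signs of $\xi$ are uniform. By Hoeffding's inequality and (D.1), the alarm has probability at most

$$2e^{-k/2}+e^{k'/288}\big(2e^{-k'/2}\big)^{1/2}\le4e^{-k/5}\le e^{-k/256}.$$

This is (D.2).

**Guarantee.** Let the regression function be $h\in\mathcal F$, and suppose $\mathbb E[Y^2\mid X]\le\sigma^2$ with $\sigma\ge1$. For $g\in\mathcal F\setminus\{h\}$, the variable $(Y-g(X))^2-(Y-h(X))^2$ has mean $\|g-h\|^2$ and variance at most $5\sigma^2\|g-h\|^2$. By Chebyshev's inequality, the least-squares fit has risk at most

$$\min\{1,10\sigma^2/N\}\le10(\sigma^2/N)^{2\gamma}.$$

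For $h\ne0$ we must add the loss from a missed alarm. Let $(b,Z,k_*)$ equal $(\delta,Z_\xi,k)$ if $h=\delta\phi$, and $(\rho,Z_\chi,k')$ if $h=\rho\chi$. In both cases

$$b\le k_*^{-\alpha},\qquad\mathbb EZ=Nb/2,\qquad\operatorname{Var}Z\le N\sigma^2 .$$

Put $W'=\sum_z(y_z-\mathbb Ey_z)^2$. Then $\mathbb EW'\le N\sigma^2$ and $W\le2N^2b^2/M+2W'$. Since $M\ge64k_*$, a missed alarm implies $Z<Nb/4$ or $W'\ge N^2b^2/(64k_*)$. By the inequalities of Chebyshev and Markov, this has probability at most $80k_*\sigma^2/(Nb^2)$. The added risk is at most

$$\min\{b^2,80k_*\sigma^2/N\}\le80\,b^{2(1-2\gamma)}(k_*\sigma^2/N)^{2\gamma}\le80(\sigma^2/N)^{2\gamma}.$$

This proves case (b). □

**Remark 8.** The guarantees above are unchanged if $M$ is increased. Suppose a wrapper returns $R$ functions, each of norm at most $R$. Multiplying $M$ by $R^3$ and taking a union bound in Lemma 7 shows that, with probability at least $0.97$, all of them have error at least $\rho\delta/4$ for $\tau_1$. So selecting among their plug-in values does not help. Since $\tau_1$ is linear, a linear combination of plug-ins is itself a plug-in. Such combinations are therefore covered when their weights are bounded and chosen without reference to $\tau$.

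## E Proofs of Theorem 1 and Corollary 2

### E.1 Proof of Theorem 1

For $Q\ge4$, apply Theorem 3 with $q=\lfloor\sqrt{(Q-2)/2}\rfloor$, for which $\log2q\asymp\log2Q$. The linear term has variance at most $1/n$. For $Q\le3$, return the pilot $f_0$, whose plug-in error is $\mathcal O_P(n^{-\gamma})$. This proves the upper bound.

For the parametric lower bound, let `Alg` return the clipped sample mean. Then every constant in $[-\frac12,\frac12]$ is learnable. Take the uniform design, $\tau(f)=\frac12\int f$, and $f^\star\in\{0,n^{-1/2}/4\}$. The two data laws have relative entropy at most $1/16$, and hence total variation distance below $1/2$. The learner is the same in both instances, so $\mathfrak R_n(Q)\ge n^{-1/2}/16$.

If $\log2Q\le cn^{1-2\gamma}$, Theorem 4 supplies the other term. Otherwise that term is $\mathcal O(n^{-2\gamma})$, which is dominated by $n^{-1/2}$. □

**Remark 9.** The $n^{-1/4}$ barrier of Balakrishnan et al. (2023) survives unlimited refitting. Let $\gamma<1/4$, $\rho=n^{-\gamma}/2$ and $V=\lceil100e^{n\rho^2}\rceil$. Under the uniform design, take orthonormal sign functions $r_1,\dots,r_V$ and $\mathcal F=\{0,\rho r_1,\dots,\rho r_V\}$. Let the learner return $0$ for $N\le n$, and least squares over $\mathcal F$ for $N>n$. The standard risk bound $C\log|\mathcal F|/N$ gives (2.1) once $L$ exceeds an absolute constant. The $\chi^2$ divergence of $V^{-1}\sum_vP_{\rho r_v}^n$ from $P_0^n$ is at most $e^{n\rho^2}/V\le0.01$. So the minimax error for $\frac12\int f^2$ is at least $\rho^2/4\gg n^{-1/2}$, whatever the number of calls.

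### E.2 Proof of Corollary 2

Since $\kappa\alpha=\frac12-\gamma$, Theorem 3 gives (ii) and the sufficiency in (i).

For necessity, suppose that $\liminf n^{-\kappa}\log2Q_n=0$, and fix a sequence of wrappers. We place the hard instances for infinitely many sample sizes side by side.

Choose disjoint slabs $\Omega_j\subset\Omega$, $j\ge1$, whose volumes satisfy $v_j^{1-2\gamma}=2^{-j-1}$. Identify each slab affinely with $\Omega$. Let $\rho_j,\delta_j$ be the parameters of Section D for $(n_j,Q_{n_j})$. By assumption, we can choose $n_j\uparrow\infty$ so that the hypothesis of Theorem 4 holds and

$$r_j:=v_j\rho_j\delta_j/4\ge j\,n_j^{-1/2}.$$

Draw the corresponding sign functions $\phi^{(j)}$ independently and uniformly, and extend each by zero outside $\Omega_j$. Draw further independent uniform signs $s_j$, and put

$$f^\star=\sum_j\rho_j\phi^{(j)},\qquad t=\sum_js_j\delta_j\phi^{(j)}.$$

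The design is uniform and $P=P_{f^\star}$. On each slab, the learner applies the rule of Section D.2 to the observations in that slab. It returns $0$ on empty slabs and outside the slabs.

**Learnability.** Let $h\in\{0,f^\star,t\}$, and let $N_j\sim\mathrm{Bin}(N,v_j)$ count the observations in $\Omega_j$. Given $N_j$, the risk contributed by that slab is at most $2v_j(N_j+1)^{-2\gamma}$. Also $\mathbb E(N_j+1)^{-1}\le(Nv_j)^{-1}$. By Jensen's inequality, the total risk is at most

$$2N^{-2\gamma}\sum_jv_j^{1-2\gamma}=N^{-2\gamma}.$$

So for every realization of the signs, both $\tau_1(f)=\langle t,f\rangle$ and $\tau_2(f)=\|f-f^\star\|^2$ give instances. Their representers are $t$ and $0$.

**Failure along $n_j$.** The wrapper for sample size $n_j$ induces a wrapper for the problem on $\Omega_j$. The induced wrapper simulates the other slabs itself, uses at most $n_j$ observations and $Q_{n_j}$ calls, and returns the restriction of $\widehat f$. By Lemma 7, with probability at least $0.97$,

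$$\|\widehat f-f^\star\|^2\ge v_j/2\ge r_j\quad\text{or}\quad|\langle\delta_j\phi^{(j)},\widehat f-f^\star\rangle|\ge r_j .$$

The sign $s_j$ is independent of everything else. In the second case, $|\langle t,\widehat f-f^\star\rangle|\ge r_j$ therefore has conditional probability at least $\frac12$.

Given all the signs, let $\pi_{i,j}$ be the probability that the error for $\tau_i$ at sample size $n_j$ is at least $r_j$. We have shown that $\mathbb E(\pi_{1,j}+\pi_{2,j})\ge0.48$. By the reverse Fatou lemma, some realization of the signs and some $i$ satisfy $\limsup_j\pi_{i,j}\ge0.24$. Since $\sqrt{n_j}\,r_j\to\infty$, the error on this fixed instance is not $\mathcal O_P(n^{-1/2})$. □

## F Proof of Theorem 5

Let $P_n$ be the empirical measure of $\mathcal D_{\mathsf{train}}$. Constants may now also depend on $c_0$. The hypotheses give $f^\star\in\mathcal F$ and $\|t\|_\infty\le1/(2c_0)$.

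**Entropy.** By (3.1), every member of $\mathcal F$ is learnable under every design $\mu$. Apply Lemma 6(ii) with that design. The law of $h_{1,j}$ gives mass at least $e^{-C_1w_j}$ to the $L^2(\mu)$ ball of radius $\sqrt{2L}\,w_j^{-\alpha}$ around each member of $\mathcal F$. At most $e^{C_1w_j}$ such balls can be disjoint. Hence the $L^2(\mu)$ entropy of $\mathcal F$ at radius $\epsilon$ is at most $C\epsilon^{-1/\alpha}$, uniformly in $\mu$, and $1/\alpha<2$.

The three classes

$$\{\varepsilon(h-f^\star)\},\qquad\{(h-f^\star)^2\},\qquad\{t(h-f^\star)\},\qquad h\in\mathcal F,$$

are bounded, pointwise Lipschitz images of $\mathcal F$, so they inherit this entropy bound. By (B.2), the supremum of $|P_n-P|$ over each class is $\mathcal O_P(n^{-1/2})$. Restricted to $\|h-f^\star\|<n^{-1/8}$, it is $o_P(n^{-1/2})$.

**Approximate score equation.** Put

$$\Delta=P_n(Y-\widehat f)^2-\inf_{h\in\mathcal F}P_n(Y-h)^2 .$$

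Properness gives $\Delta\ge0$. Given the data, $\mathcal D_{\mathsf{aug}}$ is an i.i.d. sample of size $n^2$ from $P_n$. So (3.1) gives $\mathbb E\Delta\le Ln^{-4\gamma}$.

Let $s=n^{-2\gamma}$. For $h\in\mathcal F$, properness and convexity give $\widehat f+s(h-\widehat f)\in\mathcal F$. Expanding its empirical loss yields

$$P_n[(Y-\widehat f)(h-\widehat f)]\le\frac{\Delta}{2s}+\frac s2=\mathcal O_P(n^{-2\gamma}).$$

Taking $h=f^\star\pm c_0t$, we obtain

$$P_n(\widehat f-f^\star)^2+c_0\big|P_n[t(Y-\widehat f)]\big|\le P_n[\varepsilon(\widehat f-f^\star)]+\mathcal O_P(n^{-2\gamma}). \tag{F.1}$$

**Conclusion.** The unrestricted empirical-process bounds and (F.1) give $\|\widehat f-f^\star\|^2=\mathcal O_P(n^{-1/2})$. The restricted bounds therefore apply with probability tending to one. Substituting them into (F.1) gives

$$\|\widehat f-f^\star\|^2=o_P(n^{-1/2}),\qquad P_n[t(Y-\widehat f)]=o_P(n^{-1/2}).$$

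They also give $(P_n-P)[t(\widehat f-f^\star)]=o_P(n^{-1/2})$. Identity (C.3), with $P_n$ and $\widehat f$ in place of $P_m$ and $\widetilde f$, now yields

$$\langle t,\widehat f-f^\star\rangle=P_n[t\varepsilon]+o_P(n^{-1/2}).$$

Assumption (SF) completes the proof. Every bound used depends only on $(\gamma,L,c_0)$, which gives the stated uniformity. □
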